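\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Freshness Game with Keyed Codes: A Sharp Logarithmic Age Law on the Jammed Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a base station (BS) that updates $N$ users for $T$ time slots while an adversary with energy proportional to $T$ jams the downlink. Banerjee and Ulukus showed that, when packets occupy one slot and there is no diversity, such an adversary forces an average age of information linear in $T$. We place their game on the Gaussian channel and allow the BS every causal code. We assume that the BS and the users share an unlimited secret key, that packets have $\omega(\log T)$ bits, and that the adversary observes the signals of all past slots and may jam all $N_{sub}$ sub-carriers at once. We show that the value of this game is
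\[
(1+o(1))\,\frac{\alpha r}{2PN_{sub}}\,\log_2\min\{D,\sqrt{T}\}
\]
as $\min\{D,\sqrt T\}\to\infty$. Here $P$ and $\alpha$ are the average powers of the BS and the adversary, $r$ is the packet size in bits divided by the slot length in channel uses, and $D\le\infty$ is the feedback delay. Thus, without feedback and without diversity, the optimal age is logarithmic in $T$, and with a fixed feedback delay it is bounded. Two explicit strategies attain the value asymptotically. The adversary sends consecutive bursts of noise with a heavy-tailed power, and the BS superposes rateless codes whose lifetimes follow a hidden ruler sequence. With neither a key nor feedback, the age remains linear in $T$. Finally, we show that the logarithmic order persists when the adversary also knows the schedule and the ages.
\end{abstract}

\begin{IEEEkeywords}
Age of information, jamming adversary, arbitrarily varying channel, rateless codes, game theory.
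\end{IEEEkeywords}

\section{Introduction}
Monitoring and control systems act on the latest measurement that they hold, so their performance depends on how old that measurement is. This quantity is the \emph{age of information} \cite{kaul}; see the survey \cite{survey}. Age accumulates: an outage of $L$ slots costs $L$ in throughput but about $L^2/2$ in total age. A jammer with little energy can therefore do far more damage to freshness than to throughput.

Several models of such attacks are surveyed in \cite{kaswan}. In \cite{nguyen,garnaev}, a transmitter and an interferer each choose one power level. In \cite{xiao}, the jammer occupies the channel for a while after each update. In \cite{sinha}, an unconstrained adversary sets the channel states and performance is measured by a competitive ratio. Our starting point is the freshness game of Banerjee and Ulukus \cite{game}, where the BS sends one packet per slot and the adversary erases up to $\alpha T$ of the $T$ slots. They show that, without diversity, one consecutive burst forces an age of at least $\alpha^2T/(2N)$ under every scheduling policy. They obtain a bounded age, within a factor $2N_{sub}/(N_{sub}-1)$ of the optimum, when the adversary can reach only one of $N_{sub}\ge2$ sub-carriers in a slot. Reference \cite{power} adds finitely many power levels. In all these works the way a packet is transmitted is fixed in advance. Rateless and layered codes have been studied for age, for example in \cite{erasure,bhat}, over channels with known statistics. The question behind \cite{game} is how fresh information can be kept against an adversary that is limited only by its energy, and answering it requires an optimization over codes as well as schedules.

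In this paper, we answer this question asymptotically for the Gaussian channel. The adversary adds arbitrary signals under a total energy constraint, as in the arbitrarily varying channel of \cite{hughes}, and sees the signals of all past slots. The BS uses any causal code, with a secret key and with feedback delayed by $D\le\infty$ slots. For packets of $\omega(\log T)$ bits, we find the value of the game, including its leading constant, as $\min\{D,\sqrt T\}$ grows (Theorem~\ref{th:value}). Without feedback it is asymptotic to $\frac{\alpha r}{4PN_{sub}}\log_2T$. Hence, on this channel, keyed coding across slots reduces the linear age of \cite{game} to a logarithmic one, even with a single sub-carrier, and no code does better. When $D\le\sqrt T$, the value is asymptotic to $\frac{\alpha r}{2PN_{sub}}\log_2D$. So when the adversary can cover the whole band, diversity only divides the age by $N_{sub}$, and it is feedback that makes the age bounded. With neither a key nor feedback, the age stays linear (Lemma~\ref{lem:nokey}). An adversary that knows the schedule cannot change the logarithmic order (Theorem~\ref{th:informed}), although we do not determine the constant in that case. To our knowledge, these are the first matching bounds on age under jamming that hold over all codes.

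The proofs build on several known ideas. Treating an unknown noise level as a family of receivers is the broadcast approach \cite{shamai}. For fixed sets of messages, the energies needed by such receivers add up \cite{lapidoth}, and broadcast converses can be based on the I-MMSE relation \cite{guo,bustin} or on functional inequalities \cite{fong,liu}. We need a version in which the decoded packets form a random set and the dimension of the signal is arbitrary. We derive it from a lower bound on the deficit in the log-Sobolev inequality; a complementary upper bound for Gaussian mixtures is in \cite[Prop.~5]{eldan}. Our decoder stops according to a statistic of the received signal, in the spirit of \cite{lomnitz}. The ruler sequence $1,2,1,4,1,2,1,8,\ldots$ spends equal effort at every time scale, as does the restart schedule of \cite{luby}, and rescaling it at random is a standard device in online algorithms.

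\section{System Model and Problem Formulation}
\subsection{Communication Network Model}
There are $T$ slots, $N\ge1$ users and $N_{sub}\ge1$ sub-carriers. A slot has $n$ real channel uses on each sub-carrier, so the signal of a slot is a vector of dimension $d=nN_{sub}$. At the start of slot $t$, the BS obtains a packet $W_{i,t}$ for each user $i$. The packets are independent and uniform on $\{0,1\}^{nr}$, and $\kappa=nr\ln2$ is their size in nats. User $i$ receives
\begin{align}
Y_i(t)=X(t)+S_i(t)+Z_i(t),
\end{align}
where $X(t)$ is sent by the BS, $S_i(t)$ is sent by the adversary, and the $Z_i(t)\sim\mathcal N(0,\sigma^2\mathbf I_d)$ are independent.

The BS and the users share a \emph{key}, which is an arbitrary random variable independent of the packets and the noise, and hidden from the adversary. Any private randomness can be included in it. The signal $X(t)$ is a function of the key, the packets of slots $1,\ldots,t$, and the outputs $Y_i(t')$ of all users for $t'\le t-D$. Here $D\ge1$, and $D=\infty$ means that there is no feedback. The adversary knows the strategy of the BS and, as in \cite{game}, has strictly causal knowledge. Specifically, $S_i(t)$ is a function of its own randomness and of all transmitted and received signals of slots $1,\ldots,t-1$. For every realization, the players must satisfy
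\begin{align}\label{eq:energy}
\sum_{t=1}^T\|X(t)\|^2\le nPT,\qquad \sum_{i=1}^N\sum_{t=1}^T\|S_i(t)\|^2\le n\alpha T .
\end{align}
Our BS strategy will obey the stronger constraint $\|X(t)\|^2\le nP$, and our adversary will jam one user at a time. Our results therefore hold with or without these two restrictions.

The model of \cite{game} is an idealization of the case in which every packet is sent in a single slot at a fixed power. A fixed amount of jamming energy then erases a packet, and the budget in (\ref{eq:energy}) pays for a fixed fraction of the slots.

\subsection{Age and the Value of the Game}
At the end of slot $t$, user $i$ uses the key and $Y_i(1),\ldots,Y_i(t)$ to output a time stamp $u\in\{0,\ldots,t\}$ and, if $u\ge1$, an estimate of $W_{i,u}$. Its age is $a_i(t)=t-u+1$ if $u=0$ or the estimate is correct. A wrong estimate is charged the largest possible age, $a_i(t)=T+1$. For a strategy $\pi$ of the BS and the users, and a strategy $\psi$ of the adversary, let
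\begin{align}
\Delta^{\pi,\psi}=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\E[a_i(t)],\qquad
\underline\Delta=\sup_\psi\inf_\pi\Delta^{\pi,\psi},\qquad
\overline\Delta=\inf_\pi\sup_\psi\Delta^{\pi,\psi}.
\end{align}
We will compare $\underline\Delta\le\overline\Delta$ with
\begin{align}
\Delta_0=\frac{\alpha r}{2PN_{sub}}\log_2\ell,\qquad\text{where } \ell=\big\lfloor\min\{D,\sqrt T\}\big\rfloor .
\end{align}

Throughout, the positive parameters $N,N_{sub},r,P,\alpha,\sigma^2$ are fixed, as is an accuracy parameter $\eps=2^{-m}$ with integer $m\ge6$. All limits are taken as
\begin{align}\label{eq:limit}
\ell\to\infty\quad\text{and}\quad n/\ln T\to\infty,
\end{align}
and are uniform over strategies. No relation between $D$ and $T$ is assumed. The notation $O(\eps)$ hides an absolute constant. Other constants may depend on $\eps$ and the fixed parameters. Entropies are in nats unless stated otherwise. An \emph{interval} $[s,t]$ is a nonempty set of consecutive slots.

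\section{Analysis of Age in Model Without a Key}
We first show that coding by itself does not remove the linear growth. The proof is the classical symmetrization argument \cite{csiszar}, applied to one long burst.

\begin{lemma}\label{lem:nokey}
Suppose that $D=\infty$ and that the BS and the users have private randomness but no key. Let $\gamma=\min\{\frac12,\frac{\alpha}{8P}\}$. In the limit (\ref{eq:limit}), $\overline\Delta\ge(1-o(1))\frac{\gamma^2T}{8N}$.
\end{lemma}

\begin{Proof}
Let $L=\lfloor\gamma T\rfloor$. There are at least $T/(2L)$ disjoint intervals of length $L$, so in one of them the expected energy of the BS is at most $2nPL\le n\alpha T/4$. Let $W$ be the packets of user $1$ in this interval, and let $X$ be the signal of the BS there. The adversary draws an independent copy $(W',X')$ from the conditional law of $(W,X)$ given the earlier transmitted signals. It sends $X'$ to user $1$ if $\|X'\|^2\le n\alpha T$.

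By Markov's inequality, the event $\mathcal E$ that both $X$ and $X'$ have energy at most $n\alpha T$ has probability at least $1/2$. Exchanging $(W,X)$ and $(W',X')$ preserves the joint law and, on $\mathcal E$, the observations of the user. Also, $W$ and $W'$ agree in some slot with probability at most $T2^{-nr}=o(1)$. Hence, in any given slot, the probability that $\mathcal E$ holds and the user correctly outputs a packet of the interval is at most $\Prob(\mathcal E)/2+o(1)$. The expected age in the $j$th slot of the interval is thus at least $(1/4-o(1))j$. Summing over $j\le L$ proves the lemma.
\end{Proof}

\section{Analysis of Age in Model With a Key}
\subsection{A Universal Lower Bound}
The lower bound has two ingredients. A packet that can be decoded under noise power $y$ costs about $2\kappa y$ in energy, and these costs add up over packets. Moreover, leaving only short gaps between decodable packets at every noise power makes the total cost large.

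We start with an inequality that does not depend on the dimension. Let $X$ be a random vector in $\mathbb R^{d'}$ with finitely many values, let $B$ be an independent standard Brownian motion in $\mathbb R^{d'}$, and define
\begin{align}
V_y=X+B(y),\qquad \phi(y)=\frac{d}{dy}\big[y\,I(X;V_y)\big].
\end{align}

\begin{lemma}\label{lem:deficit}
If $U$ is a finite-valued function of $(V_{y'})_{y'\ge(1+\eps)y}$, then
\begin{align}\label{eq:deficit}
\phi(y)\ge I(U;X)-\frac1\eps H(U|V_y).
\end{align}
Moreover, $\phi\ge0$ and $\int_0^\infty\phi(y)\,dy\le\frac12\E\|X\|^2$.
\end{lemma}

\begin{Proof}
Let $\mathrm{mmse}(y)=\E\|X-\E[X|V_y]\|^2$. The I-MMSE relation \cite{guo} states that $\frac{d}{dy}I(X;V_y)=-\mathrm{mmse}(y)/(2y^2)$. Thus $\phi(y)=I(X;V_y)-\mathrm{mmse}(y)/(2y)$. By scaling, it suffices to prove (\ref{eq:deficit}) for $y=1$. Write $V=V_1$ and $V_{1+\eps}=V+\sqrt\eps\,G$, where $G$ is standard Gaussian.

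For a density $p$, let $\mathcal J(p)=\int p\,\|\nabla\ln p\|^2$ be its Fisher information. The log-Sobolev inequality \cite{stam,gross}, in the form \cite[Eq.~(11)]{eldan}, bounds the differential entropy by
\begin{align}\label{eq:lsi}
h(p)\ge h(B(1))+\tfrac12\big(d'-\mathcal J(p)\big).
\end{align}
The density of $V$ satisfies $\nabla\ln p(v)=-\E[B(1)|V=v]$, so its Fisher information is $d'-\mathrm{mmse}(1)$.

The function $p(u|v)=\Prob(U=u|V=v)$ is the convolution of a bounded function with $\mathcal N(0,\eps\mathbf I)$. It is therefore smooth, and
\begin{align}
\nabla_v\ln p(u|v)=\mu/\sqrt\eps,\qquad\text{where }\mu=\E[G\,|\,U=u,V=v].
\end{align}
The conditional law of $G$ has density at most $1/p(u|v)$ with respect to its unconditional law. By Jensen's inequality,
\begin{align}
e^{\|\mu\|^2}\le\E\big[e^{\langle\mu,G\rangle}\,\big|\,U=u,V=v\big]\le e^{\|\mu\|^2/2}/p(u|v).
\end{align}
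It follows that $\E\|\nabla\ln p(U|V)\|^2\le2H(U|V)/\eps$.

Now $\nabla\ln p(v|u)=\nabla\ln p(v)+\nabla\ln p(u|v)$. The two terms are orthogonal in $L^2$, because $\sum_u\nabla p(u|v)=0$. So the average Fisher information of $p(v|u)$ is at most $d'-\mathrm{mmse}(1)+2H(U|V)/\eps$. Applying (\ref{eq:lsi}) to each $p(v|u)$ gives
\begin{align}
I(X;V)-I(U;V)=h(V|U)-h(B(1))\ge\tfrac12\mathrm{mmse}(1)-H(U|V)/\eps .
\end{align}
Since $I(U;V)\ge I(U;X)$, this proves (\ref{eq:deficit}). A constant $U$ gives $\phi\ge0$. The integral bound follows from $0\le yI(X;V_y)\le\frac12\E\|X\|^2$.
\end{Proof}

Now let $X$ be a function of $M$ independent packets $W_1,\ldots,W_M$. Fix noise levels $y_j=(1+\eps)^jy_0$ for $j\le J$. We call packet $s$ \emph{clear} at level $y_j$ if $\max_w\Prob(W_s=w|V_{y_j})\ge1-\eps^2$. Its \emph{height} $h_s$ is the largest of $y_1,\ldots,y_J$ at which it is clear, and $h_s=y_0$ if there is none. The heights are random. The next lemma bounds their sum by the energy.

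\begin{lemma}\label{lem:height}
If $\kappa/\ln T$ is large enough, depending only on $\eps$, then
\begin{align}
\E\sum_{s=1}^Mh_s\le My_0+\frac{1+\eps}{(1-3\eps)\kappa}\left(\frac{\E\|X\|^2}2+\frac{My_J}{\eps T^2}\right).
\end{align}
\end{lemma}

\begin{Proof}
Fix $1\le j\le J$ and $y\le y_{j-1}$. For each $s$, examine the levels $y_J,y_{J-1},\ldots,y_j$ in this order, and stop at the first one at which $s$ is clear. Let $U_s$ be the most likely value of $W_s$ at that level, and let $U_s=\bot$ if we never stop. Put $p_s=\Prob(U_s\ne\bot)=\Prob(h_s\ge y_j)$. Given the observation at the stopping level, the noisier ones are independent of the packets. Hence $\Prob(U_s\notin\{\bot,W_s\})\le\eps^2p_s$, and Fano's inequality gives
\begin{align}\label{eq:fano1}
I(U_s;W_s)\ge p_s\big((1-\eps^2)\kappa-\ln2\big).
\end{align}

Let $\hat W_s$ be a most likely value of $W_s$ given $V_y$. Every other value has posterior probability at most $1/2$, and $U_s$ is independent of $W_s$ given $V_y$. Therefore $\Prob(U_s\notin\{\bot,\hat W_s\})\le2\eps^2p_s$. We describe $U_s$ by saying whether it is $\bot$, then whether it is $\hat W_s$, and then its value. The first answer has entropy at most $p_s\ln(e/p_s)\le2p_s\ln T+T^{-2}$. Thus
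\begin{align}\label{eq:fano2}
H(U_s|V_y)\le p_s\big(2\ln T+\ln2+2\eps^2\kappa\big)+T^{-2}.
\end{align}

Apply Lemma~\ref{lem:deficit} to $U=(U_1,\ldots,U_M)$. As the packets are independent, $I(U;X)=I(U;W_1,\ldots,W_M)\ge\sum_sI(U_s;W_s)$. For large $\kappa/\ln T$, (\ref{eq:fano1}) and (\ref{eq:fano2}) yield
\begin{align}
\phi(y)\ge(1-3\eps)\kappa\sum_s\Prob(h_s\ge y_j)-\frac M{\eps T^2}.
\end{align}
Integrate this over $(y_{j-2},y_{j-1}]$, whose length is $(y_j-y_{j-1})/(1+\eps)$, and sum over $j$. The result follows from the integral bound in Lemma~\ref{lem:deficit} and the identity $\E[h_s]=y_0+\sum_{j=1}^J(y_j-y_{j-1})\Prob(h_s\ge y_j)$.
\end{Proof}

The second ingredient is a combinatorial inequality. It holds with equality when $\ell+1$ is a power of two and $h_s$ is the largest power of two dividing $s$. This is the reason for the ruler sequence in the strategy of the BS.

\begin{lemma}\label{lem:tree}
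For all positive numbers $h_1,\ldots,h_\ell$,
\begin{align}
\Bigg(\sum_{u=1}^\ell h_u\Bigg)\Bigg(\sum_{1\le s\le t\le\ell}\frac1{\max_{u\in[s,t]}h_u}\Bigg)\ge\frac14(\ell+1)^2\log_2^2(\ell+1).
\end{align}
\end{lemma}

\begin{Proof}
Take a largest term $h_u$, and suppose that it has $x_u-1$ terms on its left and $z_u-1$ on its right. It is the maximum of each of the $x_uz_u$ intervals that contain $u$. Repeating this within the left and right parts defines $x_u,z_u$ for every $u$, and shows that the second factor equals $\sum_ux_uz_u/h_u$. By the Cauchy--Schwarz inequality, the product is at least $(\sum_u\sqrt{x_uz_u})^2$.

The binary entropy in bits satisfies $H_2(p)\le2\sqrt{p(1-p)}$; see \cite{topsoe}. Equivalently,
\begin{align}
2\sqrt{x_uz_u}\ge(x_u+z_u)\log_2(x_u+z_u)-x_u\log_2x_u-z_u\log_2z_u .
\end{align}
Summed over $u$, the right side telescopes to $(\ell+1)\log_2(\ell+1)$.
\end{Proof}

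We now define the adversary $\psi_\eps$. Let
\begin{align}
y_0=\frac{(1-\eps)\alpha}{N_{sub}\ln\ell},\qquad J=\max\big\{j:(1+\eps)^j\le\ell/\sqrt{\ln\ell}\big\}.
\end{align}
The adversary divides the horizon into $F=\lfloor T/\ell\rfloor$ \emph{frames} of $\ell$ slots, and is silent in the remaining slots. Independently for each frame, it picks a uniformly random user and an independent level $y\in\{y_0,\ldots,y_J\}$ with $\Prob(y\ge y_j)=y_0/y_j$. It sends white Gaussian noise of variance $y$ per dimension to that user throughout the frame. It stops permanently if the next slot would violate (\ref{eq:energy}). This adversary uses none of its observations.

\begin{theorem}\label{th:lower}
In the limit (\ref{eq:limit}), every strategy $\pi$ satisfies $\Delta^{\pi,\psi_\eps}\ge(1-O(\eps)-o(1))\Delta_0$.
\end{theorem}

\begin{Proof}
We first show that the stopping rule can be ignored. For large $\ell$, the mean level is $y_0(1+\frac{J\eps}{1+\eps})\le y_0\ln\ell$. The levels are at most $y_J$. By the Chernoff bound, their sum exceeds $(1+\eps/3)Fy_0\ln\ell$ with probability at most $\exp(-\eps^2Fy_0\ln\ell/(27y_J))$. This is $o(T^{-2})$, since
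\begin{align}
\frac{Fy_0\ln\ell}{y_J}\ge\frac{T(\ln\ell)^{3/2}}{2\ell^2}\ge\frac12(\ln\sqrt T)^{3/2}.
\end{align}
With probability $1-o(T^{-2})$, the energy of every jammed slot is at most $(1+\eps/3)d$ times its level. Outside these two exceptional events, the total energy is at most $(1+\eps/3)^2(1-\eps)n\alpha T\le n\alpha T$. Ages are at most $T+1$, so dropping the stopping rule changes $\Delta^{\pi,\psi_\eps}$ by $o(1)$. We drop it.

Fix a frame, and condition on the key and on everything that happened before the frame. Since $\ell\le D$, the signal $X$ of the BS in the frame is a function of the $N\ell$ packets of the frame. The choice of the adversary in this frame is independent of these packets. Define the heights $h_{i,s}$ of the packets as in Lemma~\ref{lem:height}, using an auxiliary Brownian motion.

Suppose that user $i$ is jammed at level $y_j$. Then $X+S_i$ has the same joint law with the packets as $V_{y_j}$. Condition further on $X+S_i$ and $Z_i$ over the whole frame. This fixes the outputs of user $i$, and the posterior of the packets is the one given $V_{y_j}$. We claim that the conditional expectation of $a_i(t)$ is at least the number of intervals $[s,t]$ in the frame that contain no clear packet of user $i$. This is immediate if the time stamp precedes the frame or belongs to a clear packet. Otherwise the estimate is wrong with probability at least $\eps^2$, and the expected age is at least $\eps^2T\ge\ell$.

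An interval whose largest height is $h$ contains no clear packet at any level above $h$. The adversary picks such a level with probability at least $\frac{y_0}{1+\eps}(\frac1h-\frac1{y_J})$, and picks user $i$ with probability $1/N$. Let $G_{f,i}$ be the sum of the heights of user $i$ in frame $f$. By Lemma~\ref{lem:tree},
\begin{align}\label{eq:frame}
\sum_{t\in\text{frame }f}\E[a_i(t)]\ge\frac{y_0}{(1+\eps)N}\left(\E\left[\frac{\ell^2\log_2^2\ell}{4G_{f,i}}\right]-\frac{\ell^2}{y_J}\right).
\end{align}
Summing Lemma~\ref{lem:height} over the frames, and using (\ref{eq:energy}) and $y_0=o(1)$, gives
\begin{align}
\E\sum_{f,i}G_{f,i}\le(1+O(\eps)+o(1))\frac{PT}{2r\ln2}.
\end{align}
By convexity, $\sum_{f,i}\E[1/G_{f,i}]\ge(NF)^2/\E\sum_{f,i}G_{f,i}$. We sum (\ref{eq:frame}) over $f$ and $i$ and divide by $NT$. As $F\ell=(1-o(1))T$ and $y_0\ell/y_J\le(1+\eps)\sqrt{\ln\ell}$, we obtain
\begin{align}
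\Delta^{\pi,\psi_\eps}\ge(1-O(\eps)-o(1))\frac{y_0\,r\ln2}{2P}\log_2^2\ell-\sqrt{\ln\ell}.
\end{align}
Substituting the value of $y_0$ completes the proof.
\end{Proof}

\subsection{A Matching Upper Bound}
We construct a strategy $\pi_\eps$ in which the signal of the BS is a sum of \emph{lanes}. Each lane belongs to one user and carries at most one packet at a time. A packet enters a lane only in the slot in which it is generated. Each lane has a fixed share $\beta$ of the power. Every user has one \emph{fast} lane and one \emph{slow} lane, each of share $\eps/N$, and $K$ \emph{main} lanes, each of share $(1-2\eps)/(NK)$. The number $K=O(\log\ell)$ is specified below.

Let $P'=(1-\eps)P/N_{sub}$. For every lane, slot $t$ and value $w\in\{0,1\}^{nr}$, the key contains an independent vector $\bm x(t,w)\sim\mathcal N(0,\beta P'\mathbf I_d)$. In slot $t$, a lane sends $\bm x(t,w)$ if its packet has value $w$, and sends $\bm x(t,0)$ if it is idle. The BS transmits the sum of all lanes, or $0$ if that sum has energy above $nP$. We analyze the system in which the sum is always transmitted; by Lemma~\ref{lem:decode} the two systems coincide with probability $1-o(T^{-2})$. In that system, $X(t)\sim\mathcal N(0,P'\mathbf I_d)$ independently of the past and of what the lanes carry.

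User $i$ measures its received power $v_i(t)=\|Y_i(t)\|^2/d$. We call $[s,t]$ \emph{dead} for a lane of this user with share $\beta$ if
\begin{align}\label{eq:dead}
\sum_{u=s}^t\frac1{v_i(u)}<c(\beta),\qquad\text{where } c(\beta)=\frac{2(1+10\eps)\kappa}{\beta P'd}=\frac{2(1+10\eps)r\ln2}{(1-\eps)\beta P}.
\end{align}
Subintervals of a dead interval are dead. A packet that entered the lane in slot $s$ is decoded in the first slot $t$ for which $[s,t]$ is not dead, provided that it is still in the lane. The decoder picks the value $w$ with the largest \emph{score} $\sum_{u=s}^t\langle\bm x(u,w),Y_i(u)\rangle/v_i(u)$. The user always outputs its freshest decoded packet.

The next lemma shows that this decoder is reliable. Let $C_0=2(1+1/\eps)(P+\sigma^2)$ and $C_1=2\alpha+C_0$.

\begin{lemma}\label{lem:decode}
There is an event $\mathcal G$, determined by the signals $X,S_i,Z_i$, on which, for all $i$ and $t$,
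\begin{align}\label{eq:good}
\|X(t)\|^2\le nP,\qquad v_i(t)\le(1+\eps)\frac{\|S_i(t)\|^2}d+C_0,\qquad\sum_{u=1}^Tv_i(u)\le C_1T .
\end{align}
With probability $1-o(T^{-2})$, $\mathcal G$ holds and every decoded packet is correct. This remains true if the adversary, when choosing $S_i(t)$, knows everything except the codewords and the noise of slots $t,\ldots,T$.
\end{lemma}

\begin{Proof}
For a user $i$ and a slot $u$, put
\begin{align}
e_u=\frac{\|X(u)\|^2}d,\qquad\nu_u=\frac{\|S_i(u)+Z_i(u)\|^2}d,\qquad q_u=\frac{\langle X(u),S_i(u)+Z_i(u)\rangle}d .
\end{align}
Write $v_u=v_i(u)=e_u+2q_u+\nu_u$ and $\bar v_u=P'+\nu_u$. Given the past and $S_i(u)+Z_i(u)$, we have $q_u\sim\mathcal N(0,P'\nu_u/d)$. Let $\mathcal G$ be the event that, for all $i$ and $u$,
\begin{align}
|e_u-P'|\le\eps P',\qquad|q_u|\le\eps\sqrt{P'\nu_u},\qquad\|X(u)+Z_i(u)\|^2\le2d(P+\sigma^2).
\end{align}
Each condition fails with probability exponentially small in $d$, so $\Prob(\mathcal G)=1-o(T^{-2})$. These conditions imply (\ref{eq:good}). They also give $|v_u-\bar v_u|\le3\eps\sqrt{P'\bar v_u}$, and hence
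\begin{align}\label{eq:weights}
\frac1{\bar v_u}\le\frac2{v_u},\qquad\left|\frac{q_u}{v_u}-\frac{q_u}{\bar v_u}\right|\le\frac{3\eps^2P'}{v_u}.
\end{align}

We use the following exponential martingale bound. Suppose that each $\xi_u$ is $\mathcal N(0,s_u^2)$ conditionally on a $\sigma$-field, increasing in $u$, that determines $s_u$ and the earlier terms. Then, over a fixed range of $u$ and for $\theta,x>0$,
\begin{align}\label{eq:mart}
\Prob\Big(\sum\xi_u\ge\frac\theta2\sum s_u^2+\frac x\theta\Big)\le e^{-x}.
\end{align}

Fix a lane and an interval $[s,t]$. Let $w_u$ be the value sent by the lane in slot $u$, and let $\Lambda=\beta P'd\sum_{u=s}^t1/v_u$. For a nonzero string $z$, the term $\langle\bm x(u,w_u\oplus z),Y_i(u)\rangle/v_u$ is $\mathcal N(0,\beta P'd/v_u)$ given the past and $Y_i(u)$. We apply (\ref{eq:mart}) with $\theta=1$ and take a union bound over $z$. Except with probability $e^{-\eps\kappa}$, every wrong score is below $\Lambda/2+(1+\eps)\kappa$.

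For the correct score, write $\bm x(u,w_u)=\beta X(u)+\tilde{\bm x}(u)$. The Gaussian vector $\tilde{\bm x}(u)$ is independent of the past and of $X(u)$ and $Y_i(u)$, and has variance at most $\beta P'$ per dimension. On $\mathcal G$, by (\ref{eq:weights}), the correct score is at least
\begin{align}
(1-\eps-3\eps^2)\Lambda+\sum_{u=s}^t\frac{\beta d\,q_u}{\bar v_u}+\sum_{u=s}^t\frac{\langle\tilde{\bm x}(u),Y_i(u)\rangle}{v_u}.
\end{align}
On $\mathcal G$, the conditional variances in the two sums add up to at most $2\Lambda$ and $\Lambda$, respectively. Apply (\ref{eq:mart}) to the negatives of these sums, with $\theta=\eps$ and $x=\eps^2\kappa$. Outside $\mathcal G^c$ and an event of probability $2e^{-\eps^2\kappa}$, the correct score is at least $(1-3\eps)\Lambda-2\eps\kappa$.

At a decoding time, $\Lambda\ge2(1+10\eps)\kappa$. Since $\eps\le1/64$, the correct score then exceeds every wrong score. A union bound over the $O(T^2\log T)$ pairs of lanes and intervals finishes the proof. We used only that the codewords and the noise of a slot are independent of what the adversary knows in that slot, which gives the last claim.
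\end{Proof}

Decoding times now depend only on the received powers. The next lemma bounds the number of dead intervals by a linear function of these powers, however they are distributed in time.

\begin{lemma}\label{lem:count}
For any set $\mathcal B$ of slots, the number of intervals that are dead for a lane of user $i$ with share $\beta$, and have both ends in $\mathcal B$, is at most $c(\beta)\sum_{t\in\mathcal B}v_i(t)$. In particular, on $\mathcal G$ the lane has at most $c(\beta)C_1T$ dead intervals.
\end{lemma}

\begin{Proof}
Sum the inequality $1\le\frac12\big(\frac{v_i(t)}{v_i(s)}+\frac{v_i(s)}{v_i(t)}\big)$ over these intervals $[s,t]$. For a fixed $t$, all the starting points $s$ lie in one dead interval, so $\sum_s1/v_i(s)<c(\beta)$. The same holds for the end points $t$ when $s$ is fixed.
\end{Proof}

It remains to say which packets the lanes carry. Let $c_0$ be the threshold (\ref{eq:dead}) of the fast and slow lanes, which is a constant, and let $c_1$ be that of the main lanes. Put
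\begin{align}
A=\lceil(\log_2\ell)^{3/2}\rceil,\qquad T_0=\lfloor\sqrt{2c_0C_1T}\rfloor+1,\qquad L=4\min\{D,T_0\},\qquad j_*=m+\lceil\log_2L\rceil .
\end{align}
Note that $j_*=\log_2\ell+O(1)$. Set $K_1=\lceil(1+\eps)\eps j_*/2\rceil$ and $K=K_1+\lceil\eps^2j_*\rceil+1$. Then
\begin{align}\label{eq:c1}
c_1=(1+O(\eps)+o(1))\frac{\eps Nr\ln2}{P}\log_2\ell .
\end{align}

The fast and slow lanes start in slot $1$. The fast lane takes a new packet every $b=\lceil\sqrt A\rceil$ slots. The slow lane takes a new packet as soon as the feedback shows that the current one was decoded, or after $T_0$ slots, whichever comes first.

The main lanes follow a random schedule that is part of the key. Draw $\xi$ uniformly from $[0,1]$, let $g=\lceil2^\xi/\eps\rceil$, and draw $\omega$ uniformly from $\{0,\ldots,g2^{j_*}-1\}$. An integer $s$ is a \emph{tick} if $g$ divides $s+\omega$. Its \emph{counter} is $x=(s+\omega)/g\bmod2^{j_*}$, and its \emph{rank} is the number of trailing binary zeros of $x$, taken to be $j_*$ if $x=0$. We say that $x$ has a \emph{pattern} at $j\in\{m,\ldots,j_*-1\}$ if its binary digits $j,j-1,\ldots,j-m$ read $10\cdots0$, where digit $0$ is the least significant. Let $\chi(x)$ be the number of patterns. A rank $j$ is \emph{protected} if $j\equiv j_*\pmod{\eps^{-2}}$.

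A tick $s$ of rank $j\ge m$ and counter $x$ is \emph{accepted} if $\chi(x)\le K_1$ or $j$ is protected. It then has \emph{lifetime} $\lambda(s)=\eps g2^j$. All other integers have $\lambda(s)=0$. For $1\le s\le T$, the packet of slot $s$ occupies the first free main lane for $\lambda(s)$ slots. Each user can work out which slot's packet each of its lanes carries. The sequence $\lambda$ is stationary because of the shift $\omega$.

The next lemma shows that $K$ lanes are enough, and that packets with long lifetimes start often.

\begin{lemma}\label{lem:ruler}
At most $K$ packets of a user are in its main lanes in any slot. Moreover, for $2/\eps\le\tau\le L$, the waiting time $\zeta(\tau)=\min\{s\ge0:\lambda(s)>\tau\}$ satisfies
\begin{align}
\zeta(\tau)\le C_2\tau\ \text{ always},\qquad\E[\zeta(\tau)]\le(1+\eps+o(1))\frac\tau{2\eps\ln2},
\end{align}
where $C_2=2^{1+1/\eps^2}/\eps$ and the $o(1)$ is uniform in $\tau$.
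\end{lemma}

\begin{Proof}
A packet of rank $j$ that starts at counter $x$ lives while the counter runs from $x$ to $x+2^{j-m}-1$. So packets of equal rank never overlap, and at most $\eps^2j_*+1$ live packets have protected ranks. Every live packet of an unprotected rank gives the current counter a pattern at that rank. Let $j$ be the lowest such rank, and let $x$ be the starting counter of its packet. Digit $j$ of the current counter is $1$, so the patterns of the higher ranks lie entirely above digit $j$, where the current counter agrees with $x$. All these packets are therefore counted in $\chi(x)\le K_1$. This proves the first claim.

Now let $j$ be the least integer with $\eps g2^j>\tau$, and put $R=g2^j\le2\tau/\eps$. Since $g\le\tau\le L$, we have $m<j\le j_*$. There is a protected rank $j'\le j_*$ with $j\le j'<j+\eps^{-2}$. Ticks of that rank occur at least once every $g2^{j'+1}$ slots. Hence $\zeta(\tau)\le2^{1/\eps^2}R\le C_2\tau$.

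Given $g$, the first tick $s\ge0$ of rank at least $j$ is uniform on $\{0,\ldots,R-1\}$, and its counter $x$ is uniform over the multiples of $2^j$. Replace the $j$ lowest digits of $x$ by fair bits, to obtain a uniform counter $x'$. Patterns cannot overlap, so $\chi(x)\le\chi(x')+1$. Each pattern occurs in $x'$ with probability $\eps/2$, and any two are independent or mutually exclusive. Thus the mean and the variance of $\chi(x')$ are at most $\eps j_*/2$. By Chebyshev's inequality, the tick is rejected with probability at most $2/(\eps^3j_*)=o(1)$. Together with the bound of the previous paragraph, this gives $\E[\zeta(\tau)|g]\le(\frac12+o(1))R$.

Finally, $\eps R$ is the smallest number above $\tau$ of the form $g2^k$ with $k\in\mathbb Z$. If $g$ were replaced by $\tilde g=2^\xi/\eps$, this number would be distributed as $\tau2^\xi$, which has mean $\tau/\ln2$. Since $\tilde g\le g\le(1+\eps)\tilde g$, we have $\E[\eps R]\le(1+\eps)\tau/\ln2$.
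\end{Proof}

We can now bound the age of $\pi_\eps$.

\begin{theorem}\label{th:upper}
In the limit (\ref{eq:limit}), every adversary $\psi$ satisfies $\Delta^{\pi_\eps,\psi}\le(1+O(\eps)+o(1))\Delta_0$.
\end{theorem}

\begin{Proof}
Call $[s,t]$ \emph{stale} for user $i$ if, by the end of slot $t$, the user has decoded no packet generated in $[s,t]$. When there are no decoding errors, $\sum_t(a_i(t)-1)$ is the number of stale intervals. This is the decomposition into trains used in \cite{game}. By Lemma~\ref{lem:decode}, and since ages are at most $T+1$, it suffices to bound the expected number of stale intervals on $\mathcal G$. We fix a user and treat three ranges of lengths.

\emph{Lengths at most $A$.} At most $2bT$ intervals have length at most $2b$. A longer stale interval contains a full period of the fast lane, and the last such period is dead. A dead period contains at least $b^2/2$ dead intervals, so by Lemma~\ref{lem:count} there are at most $2c_0C_1T/b^2$ dead periods. Each is the last full period of at most $bA$ intervals of length at most $A$. The total is $O(\sqrt A\,T)=o(T\log\ell)$.

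\emph{Lengths above $L$.} Suppose that the $k$th packet of the slow lane stays for $x_k$ slots, and that the longest dead initial part of this stay has length $\tau_k$. By Lemma~\ref{lem:count}, $\sum_k\tau_k^2\le2c_0C_1T<T_0^2$. So every packet, except possibly the last, is decoded before it is replaced, and $x_k\le\tau_k+L/4$. A stale interval cannot contain two starting slots of this lane, so it lies within two consecutive stays. If $x_k+x_{k+1}>L$, then $x_k+x_{k+1}\le2(\tau_k+\tau_{k+1})$. The total is therefore at most $\sum_k4(\tau_k+\tau_{k+1})^2=O(T)$, where terms after the last packet are taken as zero.

\emph{Lengths in $(A,L]$.} Given the schedule and the past, $X(t)$ always has the same law. Hence the signals $X,S_i,Z_i$ are jointly independent of $\lambda$. We condition on these signals. Let $\tau(u)$ be the number of intervals that start at $u$ and are dead for the main lanes.

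For an interval $[s,t]$ of length $a$, let
\begin{align}\label{eq:rho}
\rho=\max_{u\in[s,t]}\min\{\lambda(u),\,t-u+1\},
\end{align}
and let $u$ be the first maximizer. The packet of slot $u$ is sent for $\rho$ slots inside $[s,t]$. So if $[s,t]$ is stale, then $\tau(u)\ge\rho$. By stationarity, the law of $(u-s,\rho)$ depends only on $a$. Let $(\delta_a,\rho_a)$ have this law. The expected number of stale intervals of length $a$ is at most
\begin{align}
\sum_{s=1}^{T-a+1}\Prob\big(\tau(s+\delta_a)\ge\rho_a\big)\le\sum_{u=1}^T\Prob\big(\rho_a\le\tau(u)\big).
\end{align}
The expected total in this range is thus at most $\sum_uf(\tau(u))$, where $f(\tau)=\sum_{A<a\le L}\Prob(\rho_a\le\tau)$.

For the interval $[0,a-1]$, the inequality $\rho\le\tau$ implies $a\le\tau+\zeta(\tau)$. Let $A'=\lfloor A/(1+C_2)\rfloor$, which lies in $[2/\eps,L]$ for large $\ell$. By Lemma~\ref{lem:ruler} and monotonicity, $f(\tau)=0$ for $\tau\le A'$. For $A'<\tau\le L$,
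\begin{align}\label{eq:f}
f(\tau)\le\tau+\E[\zeta(\tau)]\le(1+O(\eps)+o(1))\frac\tau{2\eps\ln2}.
\end{align}
The last bound also holds for $\tau>L$, because $f\le L$.

Let $\mathcal B$ be the union of the dead intervals longer than $A'$. Every slot of $\mathcal B$ is an end of at least $A'/2$ dead intervals. By Lemma~\ref{lem:count} and (\ref{eq:c1}), $|\mathcal B|\le4c_1C_1T/A'=o(T)$. If $\tau(u)>A'$, then every dead interval starting at $u$ lies in $\mathcal B$. A second application of Lemma~\ref{lem:count}, with (\ref{eq:good}), gives
\begin{align}\label{eq:tau}
\sum_{u:\,\tau(u)>A'}\tau(u)\le c_1\sum_{t\in\mathcal B}v_i(t)\le c_1\left((1+\eps)\sum_{t=1}^T\frac{\|S_i(t)\|^2}d+o(T)\right).
\end{align}

We combine (\ref{eq:f}) and (\ref{eq:tau}), sum over the users, and use (\ref{eq:energy}) and (\ref{eq:c1}). The expected number of stale intervals in this range is at most
\begin{align}
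(1+O(\eps)+o(1))\frac{c_1}{2\eps\ln2}\cdot\frac{\alpha T}{N_{sub}}=(1+O(\eps)+o(1))\,NT\Delta_0 .
\end{align}
Adding the other two ranges and dividing by $NT$ proves the theorem.
\end{Proof}

\subsection{Value and Approximate Nash Equilibrium Point}
The two bounds together give our main result.

\begin{theorem}\label{th:value}
Fix $N,N_{sub},r,P,\alpha,\sigma^2$. In the model with a key, as $\min\{D,\sqrt T\}\to\infty$ and $n/\ln T\to\infty$, both $\underline\Delta$ and $\overline\Delta$ equal
\begin{align}
(1+o(1))\,\frac{\alpha r}{2PN_{sub}}\,\log_2\min\{D,\sqrt T\}.
\end{align}
Neither player can gain more than $(O(\eps)+o(1))\Delta_0$ by deviating from $(\pi_\eps,\psi_\eps)$. For a fixed $D<\infty$, $\overline\Delta$ stays bounded as $T\to\infty$ and $n/\ln T\to\infty$.
\end{theorem}

\begin{Proof}
By Theorems~\ref{th:lower} and~\ref{th:upper},
\begin{align}
(1-O(\eps)-o(1))\Delta_0\le\inf_\pi\Delta^{\pi,\psi_\eps}\le\underline\Delta\le\overline\Delta\le\sup_\psi\Delta^{\pi_\eps,\psi}\le(1+O(\eps)+o(1))\Delta_0 .
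\end{align}
The first claim follows because $\eps$ can be arbitrarily small. The second follows because $\Delta^{\pi_\eps,\psi_\eps}$ lies between the infimum and the supremum above. By the first claim, there is an integer $C$ such that $\overline\Delta\le2\Delta_0$ whenever $\ell\ge C$ and $n\ge C\ln T$. The BS can always act as if the feedback delay were $\max\{C,D\}$, which gives the third claim.
\end{Proof}

The leading term depends neither on the number of users nor on the thermal noise. The \emph{consecutive property} found in \cite{game} survives, since $\psi_\eps$ jams one user for a whole frame. The new feature is that the adversary spreads its energy evenly over about $\log\ell$ scales of power, and the BS has to pay for each scale separately.

\section{General Setting With an Informed Adversary}
The constant in Theorem~\ref{th:upper} relies on the schedule being hidden. We now consider an \emph{informed} adversary, which knows the schedule and all packets in advance, and learns the codewords of each slot once that slot is over. In particular, it knows the ages of all users. The next theorem shows that this does not change the order of the age.

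\begin{theorem}\label{th:informed}
Against informed adversaries, $\underline\Delta$ and $\overline\Delta$ are both $\Theta(\log\ell)$ in the limit (\ref{eq:limit}).
\end{theorem}

\begin{Proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound, we use $\pi_\eps$ with $\eps=1/64$. Lemma~\ref{lem:decode} covers informed adversaries. In the proof of Theorem~\ref{th:upper}, only the range $A<a\le L$ used the secrecy of the schedule.

Let $C_3=1+C_2$. The deterministic bound in Lemma~\ref{lem:ruler} holds for every shift. Taking $\tau=\lfloor a/C_3\rfloor$ shows that every interval of length $a\in(A,L]$ has $\rho\ge a/C_3$ in (\ref{eq:rho}). A stale interval of length $a$ therefore contains a dead interval of length at least $a/C_3$. It thus contains at least $a/(2C_3)$ dead intervals of length $x=\lceil a/(2C_3)\rceil$. Each dead interval lies in at most $a$ intervals of length $a$. So the number of stale intervals of length $a$ is at most $2C_3$ times the number of dead intervals of length $x$. Each $x$ arises from at most $2C_3$ values of $a$. By Lemma~\ref{lem:count}, a user has at most $4C_3^2c_1C_1T=O(T\log\ell)$ stale intervals in this range.
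\end{Proof}

\section{Conclusion}
We studied the freshness game on the Gaussian channel, with a BS that may use any causal code and a strictly causal adversary limited by its total energy. With neither a key nor feedback, the age is linear in the horizon. With a key and packets of $\omega(\log T)$ bits, the value is asymptotic to $\frac{\alpha r}{2PN_{sub}}\log_2\min\{D,\sqrt T\}$, and we gave asymptotically optimal strategies for both players. Our results concern the leading term only, and the convergence guaranteed by the proofs is slow. We did not limit the size of the key or the complexity of decoding. The exact constant against an informed adversary, and the value for packets of $O(\log T)$ bits, remain open.

\end{document}
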